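# Ramp: The Price of (Almost) Exact Viral Marketing under Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cost-aware Targeted Viral Marketing (CTVM), integer programming reaches a $1-\epsilon$ fraction of any attainable benefit without overspending. For worst-case costs, polynomial-time algorithms pay about $\ln(1/\epsilon)$ times as much. We determine this factor when the network is arbitrary and the costs are independent and uniform on $[0,1]$, comparing the expected cost with the expected optimum. Our algorithm, Ramp, has ratio $(\gamma+\eta)\ln(1/\epsilon)$ for every fixed $\eta>0$ and all small $\epsilon$, where $\gamma=\max_{s>0}(1-e^{-s})^2/s\approx0.4073$. No smaller constant is possible if the Unique Games Conjecture holds and NP $\not\subseteq$ BPP. The constant of the greedy algorithm is exactly $1/2$. Under the same assumptions, $\gamma\ln\Delta$ is the asymptotic threshold for set cover with uniform random costs and sets of size at most $\Delta$. Unconditionally, it is the asymptotic integrality gap. The results extend to a one-parameter family of distributions between unit and uniform costs.

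## I. Introduction

A viral marketing campaign pays a few users of a social network and relies on them to influence others. In CTVM [1], each user has a cost of being selected and a benefit of being influenced. Li, Smith, Dinh and Thai [2] designed TipTop, which obtains a $1-\epsilon$ fraction of the optimal benefit by solving an integer program over sampled hyperedges. They used it to benchmark greedy methods under three cost models. In one of these, the costs are independent and uniform on the unit interval.

TipTop takes exponential time in the worst case. An advertiser who wants the same accuracy in polynomial time can pay for it instead: the greedy algorithm reaches a $1-\epsilon$ fraction of a benefit quota at $1+\ln(1/\epsilon)$ times the least cost of meeting the quota. However, the matching lower bounds let the adversary choose the costs. *What is the price of an almost exact solution when the adversary chooses the network, but the costs are random?*

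The question is hard because both the optimum and the algorithm see the costs. The nodes they select do not have typical costs, and the network need not have any regularity that would describe the optimum.

We use one property of the optimum: with all other costs fixed, it selects a node exactly when that node's cost is below a threshold. Our algorithm raises a separate price for each node, and a sharp integral inequality compares the path of that price with every possible threshold.

We treat costs distributed as $U^a$, where $U$ is uniform on $(0,1)$ and $0<a\le1$. Uniform costs are the case $a=1$, and unit costs are the limit $a\to0$. Put
$$\gamma_a=\max_{s>0}\frac{(1-e^{-s})^{1+a}}{s},\qquad \beta_a=\Big(\frac a{1+a}\Big)^a .$$
Then $\gamma_1\approx0.4073$ and $\beta_1=1/2$. All ratios below are ratios of expectations over the costs. Our contributions are the following.

- The worst-case ratio of greedy over monotone submodular benefits is $\beta_a\ln(1/\epsilon)\pm O(1)$ (Theorem 1).
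- For every fixed $\eta>0$, Ramp has ratio $(\gamma_a+\eta)\ln(1/\epsilon)+O(1)$, and $\gamma_a<\beta_a$ (Theorem 3). For set cover with sets of size at most $\Delta$, its ratio is $(\gamma_a+\eta)\ln\Delta+O(1)$ (Theorem 4).
- Under the Unique Games Conjecture (UGC) and NP $\not\subseteq$ BPP, the constant $\gamma_a$ is optimal for both problems. For viral marketing this holds even on two-layer networks with unit benefits (Theorem 5).
- Unconditionally, the worst-case integrality gap of the covering program is $(\gamma_a\pm o(1))\ln\Delta$ (Theorem 6).

**Organization.** Section II reviews related work and Section III defines the problems. Section IV analyzes greedy. Section V presents Ramp, and Section VI proves its guarantee. Section VII gives the lower bounds, and Section VIII concludes.

## II. Related Work

**Influence maximization and covering.** Kempe *et al.* [3] showed that influence is submodular in live-edge models. Borgs *et al.* [4] reduced its maximization to a coverage problem over random hyperedges, and Nguyen *et al.* [1] adapted this sampling to benefits. Greedy has ratio $1+\ln\Delta$ for weighted set cover [5]. Wolsey [6] extended the analysis to submodular functions, and Goyal *et al.* [7] applied it to influence quotas. For worst-case costs, the leading constant 1 is optimal under standard assumptions [8], [9]. Saket and Sviridenko [10] obtained better ratios and integrality gaps when each element lies in few sets. Our hard instances are in that regime, but our algorithm needs no such restriction.

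**Beyond the worst case.** Rubinstein and Zhao [11] keep the function adversarial and randomize the budget. Balkanski *et al.* [12] analyze greedy on random coverage instances. Independent random costs appear in Bayesian procurement, where Balkanski and Hartline [13] compare posted prices with the best truthful mechanism. We know of no earlier sharp threshold for covering an arbitrary set system with random costs.

**Techniques.** The threshold property of the optimum is the monotonicity familiar from auction theory [14]. Buying nodes at small random rates goes back to the Poisson process of Calinescu *et al.* [15], and inequality (1) below is Wolsey's relaxation [6]. The price rule and Lemma 4 are the new ingredients. The hardness proof combines the pairwise independent test of Austrin and Mossel [16], [17], the decoding of Khot *et al.* [18], and degree reduction by sampling [9].

## III. Models and Problem Definitions

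Let $\mathcal G$ be a network on a set $V$ of $n$ nodes, with benefits $b(v)\ge0$ of total $\Gamma$. Diffusion is given by a distribution over live-edge graphs that can be sampled in polynomial time, such as the Independent Cascade (IC) model. The benefit $\mathbb B(S)$ is the expected total benefit of the nodes reachable from $S$.

**Definition 1 (Random costs).** Fix $a\in(0,1]$ and let $r=1+a$. Node $v$ has a known list price $\bar c_v>0$ and cost $c_v=\bar c_vU_v^a$. The $U_v$ are independent and uniform on $(0,1)$, and are drawn after the instance is fixed. Algorithms see the costs.

The random cost model of [2] has $a=1$ and $\bar c_v=1$. Our upper bounds allow arbitrary list prices, for example prices proportional to degree. Our lower bounds use $\bar c_v=1$.

**Definition 2 (Quota-CTVM).** Given $0<Q\le\Gamma$ and $0<\epsilon<1/2$, find a cheap set $S$ with $\mathbb B(S)\ge(1-\epsilon)Q$. Here $OPT=\min\{c(S):\mathbb B(S)\ge Q\}$, the least budget at which the CTVM optimum reaches $Q$.

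**Definition 3 ($\Delta$-Cover).** Given a collection $\mathcal H$ of nonempty hyperedges, with each node in at most $\Delta$ of them, find a cheap set meeting them all. Here $OPT$ is the least cost of such a set, and
$$LP=\min\Big\{c\cdot x:\ x\in[0,1]^V,\ \sum_{v\in H}x_v\ge1\ \text{ for all }H\in\mathcal H\Big\}.$$

The second problem is weighted set cover with sets of size at most $\Delta$. An algorithm has *ratio* $\rho$ if $\mathbb E\,c(S)\le\rho\,\mathbb E[OPT]$ on every instance. In describing algorithms, we count real arithmetic at unit cost.

We treat both problems together. Let $f$ be monotone and submodular, with $f(\emptyset)=0$ and $f(V)=Q>0$. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$ and $R(S)=Q-f(S)$. A *benchmark* is a finite nonempty set $\mathcal X\subseteq[0,1]^V$, independent of the costs, such that
$$\sum_v x_v\,f(v\mid S)\ge R(S)\qquad\text{for all }x\in\mathcal X,\ S\subseteq V. \tag{1}$$
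Let $Z=\min_{x\in\mathcal X}c\cdot x$. From now on, $x$ denotes the minimizer, with ties broken in a fixed order.

By submodularity, the indicators of the sets of value $Q$ form a benchmark, with $Z=OPT$. If $f(S)$ is the total weight of the hyperedges met by $S$, the vertices of the covering polytope form a benchmark, with $Z=LP$.

**Lemma 1.** *(a) With the other costs fixed, $x_v$ is almost everywhere a mixture of the functions $\mathbf 1\{U_v\le\theta\}$, $\theta\in[0,1]$.*

*(b) We have $\mathbb EZ^2=O((\mathbb EZ)^2)$. For every event $B$ and integer $L\ge1$,*
$$\mathbb E[Z\mathbf 1_B]\le\big(2L\Pr[B]+2^{2-L}\big)\,\mathbb EZ .$$

*Proof.* (a) Let $x,x'$ be the minimizers for cost vectors that differ only at $v$. Adding the two optimality inequalities gives $(c_v-c_v')(x_v-x_v')\le0$. So $x_v$ is a nonincreasing function of $U_v$ with values in $[0,1]$.

(b) Take $L$ independent copies $U^{(i)}$ of the vector $U$. Since $(1-t/L)^L\ge1-t$ on $[0,1]$, there is a coupling with $U_v\le L\min_iU_v^{(i)}$ for all $v$. As $a\le1$, this gives $Z\le L\min_iZ^{(i)}$. Markov's inequality for each copy yields $\Pr[Z>2L\,\mathbb EZ]\le2^{-L}$. Summing these tails gives the second moment bound, and also $\mathbb E(Z-2L\,\mathbb EZ)^+\le2^{2-L}\,\mathbb EZ$. ∎

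## IV. The Cost-Benefit Greedy Algorithm

Greedy repeatedly adds a node of positive gain that minimizes the *rate* $c_v/f(v\mid S)$, breaking ties in a fixed order. It stops when $R(S)\le\epsilon Q$. We first recall its standard analysis.

**Lemma 2.** *For any costs and any starting set, each rate chosen by greedy is at most $Z/R(S)$. The added nodes cost at most $(1+\ln(1/\epsilon))Z$.*

*Proof.* If the least rate is $t$, then (1) gives $R(S)\le c\cdot x/t$. So a step that lowers the residual from $R$ to $R'$ costs at most $Z(R-R')/R\le Z\min\{1,\ln(R/R')\}$. Use the first bound for the last step and the second for the others. ∎

**Theorem 1.** *Under random costs, greedy started from $\emptyset$ satisfies $\mathbb E\,c(S)\le(\beta_a\ln(1/\epsilon)+O(1))\,\mathbb EZ$. For every $\epsilon$, there is a weighted coverage function on which its ratio is at least $\beta_a\ln(1/\epsilon)-O(1)$.*

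### A. The Upper Bound

Imagine that greedy continues until no node has positive gain. By submodularity, its rates are nondecreasing. Let $S_t$ be the set of nodes added at rates at most $t$, and let $S_t^{-v}$ be the corresponding set when $v$ is unavailable.

If $v\notin S_t$, then $S_t=S_t^{-v}$ and $c_v>t f(v\mid S_t^{-v})$. Define $\tau$ by $\bar c_v\tau^a=t f(v\mid S_t^{-v})$. It does not depend on $U_v$. If $x_v=\mathbf 1\{U_v\le\theta\}$, averaging over $U_v$ gives
$$\mathbb E\big[t\,x_vf(v\mid S_t)\big]\le\bar c_v\tau^a(\theta-\tau)^+\le\beta_a\frac{\bar c_v\theta^r}{r}=\beta_a\,\mathbb E[c_vx_v],$$
since the middle expression is largest at $\tau=a\theta/r$. Lemma 1(a) and (1) now give $\mathbb E\,R(S_t)\le\beta_a\,\mathbb EZ/t$. We also have $R(S_t)\le\min\{Q,Z/t\}$ for all costs.

By Lemma 2, the stopped algorithm uses rates at most $Z/(\epsilon Q)$. Its cost is the sum of rate times gain, so
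$$c(S)\le\int_0^{Z/(\epsilon Q)}R(S_t)\,dt .$$
Split the integral at $\mathbb EZ/Q$ and $\mathbb EZ/(\epsilon Q)$. The first part is at most $\mathbb EZ$. The second has mean at most $\beta_a\ln(1/\epsilon)\,\mathbb EZ$. The third is at most $Z\ln^+(Z/\mathbb EZ)\le Z^2/\mathbb EZ$, which has mean $O(\mathbb EZ)$. ∎

### B. The Limit of Greedy

Fix $\epsilon$ and $\eta\in(0,1)$, and let $N\to\infty$. Put $M=\lfloor(1-\eta)\beta_aN\rfloor$ and $J=\lfloor M\ln(1/\epsilon)\rfloor$. The nodes are the $N$ rows and $J$ columns of a table, and each node covers its own cells. Column $j$ has weight $w_j=e^{-j/M}/M$, divided equally among its cells. Then $Q\le1$, and buying all rows shows that $\mathbb E[OPT]\le N/r$.

Let $\Psi(t)=\sum_jw_j\mathbf 1\{c_j\ge tMw_j\}$. A Riemann sum in the variable $\xi=te^{-j/M}$ gives
$$\mathbb E[t\Psi(t)]\le\int_0^1(1-\xi^{1/a})\,d\xi+o(1)=\frac1r+o(1).$$
The function $\Psi$ is monotone, and each value has variance $O(1/M)$. So with probability $1-o(1)$, we have $t\Psi(t)\le1/r+o(1)$ for all $t\in[0,1/\epsilon]$.

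Greedy buys rows in order of cost. Suppose that it has bought $\lfloor aN/r\rfloor$ rows, a fraction $z$ of them, and that some column remains. With probability $1-o(1)$, the next row costs $c\ge\beta_a-o(1)$.

Let $t\le1/\epsilon$ be the least value of $c_j/(Mw_j)$ among the remaining columns. Their total weight is at most $\Psi(t)$. The best column has rate $tM/(1-z)$, and the best row has rate at least $Nc/\Psi(t)$. A row can therefore be chosen only if
$$N(\beta_a-o(1))/r\le Nc(1-z)\le Mt\Psi(t)\le M(1/r+o(1)).$$
This contradicts the choice of $M$.

Thus greedy buys at most a fraction $a/r\le1/2$ of the rows. It stops only when the remaining columns weigh at most $2\epsilon$. Each column weighs at least $\epsilon/M$, so at most $2M$ remain. With probability $1-o(1)$, greedy pays at least $J/r-2M-o(N)$. Its ratio is at least $(1-\eta)\beta_a\ln(1/\epsilon)-4-o(1)$, and $\eta$ was arbitrary. ∎

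## V. Ramp: An Ascending-Price Solution

### A. Ramp Algorithm Overview

In the example above, greedy finds the remaining rows slightly too expensive throughout its run. Ramp avoids this by keeping a price for each node and raising it while the node remains useful.

Let $\sigma>0$ solve $e^\sigma=1+r\sigma$, and write $y(s)=1-e^{-s}$. Differentiation shows that $\sigma$ attains the maximum defining $\gamma_a$. Hence
$$\gamma_a=\frac{y(\sigma)^r}{\sigma}=\frac1\sigma\int_0^\sigma r\,y^a(1-y)\,ds<\beta_a .$$
The price rule uses two functions:
$$P(s)=\frac{(e^s-1)(1+rs-e^s)}{y(s)^r},\qquad D(s)=\frac{2(e^s-1)-rs}{y(s)^r}.$$
Both are positive on $(0,\sigma)$. For $D$, this uses $r\le2$.

**Algorithm 1: Ramp**

**Input:** $f$, list prices, costs, a horizon $T\ge1$, and an accuracy $\eta\in(0,1/4]$.
**Output:** A seed set $S$.

1. Set $K=\max\{K_0,\lceil2Tn/\eta^2\rceil\}$, $h=(1-\eta)\sigma/K$, and $s_j=\eta\sigma/2+jh$. Set $S=\emptyset$ and $p_v=0$ for all $v$.
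2. For $j=1,\dots,K$, as long as $R(S)>0$, perform lines 3–6.
3. Set $m_v=f(v\mid S)$ if this is at least $\eta R(S)/n$, and $m_v=0$ otherwise.
4. For $\lambda\ge0$, define
$$p_v(\lambda)=p_v+\frac{ah}{P(s_j)}\Big(\frac{\lambda m_v}{\bar c_v}-D(s_j)p_v\Big)^+,\qquad \pi_v(\lambda)=\frac{p_v(\lambda)^{1/a}-p_v^{1/a}}{1-p_v^{1/a}} .$$
5. Find $\lambda$ by bisection so that
$$\frac TK R(S)\le\sum_vm_v\pi_v(\lambda)\le(1+\eta)\frac TK R(S).$$
6. Set $p_v\leftarrow p_v(\lambda)$ for all $v$. Add to $S$ every node with $c_v\le\bar c_vp_v$.
7. Return $S$.

The constant $K_0=K_0(a,\eta)$ is chosen so that, for all $j$ and all $s\in[s_{j-1},s_j]$,
$$\frac{D(s)}{D(s_j)}\quad\text{and}\quad\frac{P(s)+aD(s)(s-s_{j-1})}{P(s_j)}\quad\text{lie in }\Big[\frac1{1+\eta},\,1+\eta\Big]. \tag{2}$$
It exists because $P$ and $D$ are positive and continuous on the fixed interval $[s_0,s_K]\subset(0,\sigma)$.

### B. Progress of the Algorithm

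The costs are read only in line 6. So, given the past, the variables $U_v$ of the unbought nodes are independent and uniform on $(p_v^{1/a},1)$. Each such node is then bought independently with probability $\pi_v=\pi_v(\lambda)$.

**Lemma 3.** *Ramp is well defined and keeps all prices below 1. For fixed $a$ and $\eta$, it takes time polynomial in $n$ and $T$. Its output satisfies $\mathbb E\,R(S)\le e^{-(1-\eta)T}Q$.*

*Proof.* If $R(S)>0$, then (1) shows that some $m_v$ is positive. The sum in line 5 is then continuous, nondecreasing and unbounded in $\lambda$, and it vanishes at 0. So a suitable $\lambda$ exists.

Only nodes with $m_v\ge\eta R(S)/n$ have $\pi_v>0$. Therefore
$$\sum_v\pi_v\le\frac{(1+\eta)Tn}{\eta K}\le\eta .$$
It follows that $1-p_v^{1/a}\ge(1-\eta)^K$ throughout. This bounds the slopes in line 5, so $O(K)$ halvings suffice when bisection starts from the least $\lambda$ at which a price would reach 1.

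Node $v$ is the only node bought in a step with probability at least $(1-\eta)\pi_v$. The expected gain is thus at least $(1-\eta)(T/K)R(S)$. Iterating over the $K$ steps proves the last claim. ∎

## VI. Approximation Guarantee of Ramp

The proof has three steps. Lemma 4 gives two inequalities for any price path. Lemma 5 turns them into statements about one node. Theorem 2 joins these statements through the choice of $\lambda$.

### A. The Expected Cost

**Lemma 4.** *Let $p:[0,\sigma]\to[0,1]$ be Lipschitz, nondecreasing, and zero near 0. Put $\tau=p^{1/a}$ and $\phi=Dp+Pp'/a$. Then, for every $\theta\ge0$,*
$$\int_0^\sigma\phi\,\tau'\,ds\ge\frac{\tau(\sigma)^r}{\gamma_a},\qquad\quad\int_0^\sigma\phi\,(\theta-\tau)^+\,ds\le\sigma\theta^r .$$

*Proof.* Let $A(s)=s/y(s)^r$, so that $A(\sigma)=1/\gamma_a$. Direct computation gives
$$A'=-\frac{P}{(e^s-1)^2},\qquad rA-D=\frac{2P}{e^s-1},\qquad P'=(r-e^s)D. \tag{3}$$
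For the last identity, note that $P=e^{rs}(e^s-1)^{1-r}(1+rs-e^s)$, so
$$\frac{P'}{P}=\frac{e^s-r}{e^s-1}+\frac{r-e^s}{1+rs-e^s}.$$

Where $\tau>0$, we have $\phi=D\tau^a+P\tau^{a-1}\tau'$. The first two identities in (3) give
$$\phi\tau'-(A\tau^r)'=P\,\tau^{a-1}\Big(\tau'-\frac{\tau}{e^s-1}\Big)^2\ge0 .$$
Where $\tau=0$, both terms on the left vanish almost everywhere. Integration proves the first inequality.

For the second, put $z=\min\{\tau,\theta\}$ and $W=\theta z^a/a-z^r/r$. The function $W$ is Lipschitz in $s$, and almost everywhere
$$\phi\,(\theta-\tau)^+=Dz^a(\theta-z)+PW'.$$
Integrate by parts. There are no boundary terms, because $W$ vanishes near 0 and $P(\sigma)=0$. The third identity in (3) gives
$$\int_0^\sigma\phi\,(\theta-\tau)^+ds=\int_0^\sigma De^s\Big(\frac{y\theta z^a}{a}-\frac{z^r}{r}\Big)ds .$$
The bracket is largest at $z=y\theta$, where it equals $(y\theta)^r/(ar)$. Since $D\ge0$, the integral is at most
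$$\frac{\theta^r}{ar}\int_0^\sigma e^s\big(2(e^s-1)-rs\big)ds=\frac{\theta^r}{ar}\Big[(e^\sigma-1)^2-r(\sigma e^\sigma-e^\sigma+1)\Big].$$
Substituting $e^\sigma=1+r\sigma$ turns the last bracket into $ar\sigma$. ∎

Let $S_j$ be the seed set after step $j$, and let $\lambda_j$ and $m_v^j$ be the values used in that step. If the algorithm stops early, set these values to zero afterwards. Put
$$X_j^v=m_v^j\,\mathbf 1\{v\in S_j\setminus S_{j-1}\},\qquad Y_j^v=m_v^j\,x_v\,\mathbf 1\{v\notin S_j\}.$$

**Lemma 5.** *For every node $v$,*
$$\mathbb E\big[c_v\mathbf 1\{v\in S_K\}\big]\le\frac{(1+\eta)\gamma_a}{r}\,\mathbb E\sum_j\lambda_jX_j^v,\qquad\mathbb E\sum_j\lambda_jY_j^v\le\frac{1+\eta}{1-\eta}\,rK\,\mathbb E[c_vx_v].$$

*Proof.* Fix all other costs, and consider the reference run with $U_v=1$, in which $v$ is never bought. Let $p^j$ be the price of $v$ after step $j$ of this run, and put $\tau^j=(p^j)^{1/a}$. Let $\mu_j$ be the value of $\lambda_jm_v^j$ in this run.

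The actual run agrees with the reference run until it buys $v$. Hence it buys $v$ in step $j$ exactly when $\tau^{j-1}<U_v\le\tau^j$. Also, $\lambda_jm_v^j=\mu_j$ whenever $U_v>\tau^{j-1}$.

Define
$$\phi_j=D(s_j)p^{j-1}+P(s_j)\frac{p^j-p^{j-1}}{ah}.$$
By line 4, we have $\mu_j\le\bar c_v\phi_j$, with equality if $p^j>p^{j-1}$. Interpolate the values $p(s_j)=p^j$ linearly, and extend $p$ by constants to $[0,\sigma]$. By (2), the function $\phi$ of Lemma 4 is within a factor $1+\eta$ of $\phi_j$ on $(s_{j-1},s_j)$.

Averaging over $U_v$, the first inequality of Lemma 4 gives
$$\mathbb E\sum_j\lambda_jX_j^v=\bar c_v\sum_j\phi_j(\tau^j-\tau^{j-1})\ge\frac{\bar c_v(\tau^K)^r}{(1+\eta)\gamma_a}.$$
Since $\mathbb E[c_v\mathbf 1\{v\in S_K\}]=\bar c_v(\tau^K)^r/r$, the first claim follows.

The second claim is linear in $x_v$. By Lemma 1(a), we may assume $x_v=\mathbf 1\{U_v\le\theta\}$. Since $\tau(s)\le\tau^j$ on the $j$th interval, the second inequality of Lemma 4 gives
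$$\mathbb E\sum_j\lambda_jY_j^v=\sum_j\mu_j(\theta-\tau^j)^+\le\frac{(1+\eta)\,\bar c_v\,\sigma\theta^r}{h}.$$
Finally, $\sigma/h=K/(1-\eta)$ and $\mathbb E[c_vx_v]=\bar c_v\theta^r/r$. ∎

**Theorem 2 (Main theorem).** *Under random costs, and for every benchmark, the output of Ramp satisfies*
$$\mathbb E\,R(S)\le e^{-(1-\eta)T}Q\qquad\text{and}\qquad\mathbb E\,c(S)\le(1+O(\eta))\,\gamma_a\,T\,\mathbb EZ .$$

*Proof.* The first bound is Lemma 3. Let $X_j=\sum_vX_j^v$ and $Y_j=\sum_vY_j^v$. Line 3 discards gains of total at most $\eta R(S_{j-1})$. So (1) gives
$$(1-\eta)R(S_{j-1})\le\sum_vx_vm_v^j\le X_j+Y_j .$$
The multiplier $\lambda_j$ is determined before step $j$, and it takes finitely many values. By line 5,
$$\mathbb E[\lambda_jX_j]\le(1+\eta)\frac TK\,\mathbb E[\lambda_jR(S_{j-1})]\le\frac{1+\eta}{1-\eta}\cdot\frac TK\,\mathbb E[\lambda_j(X_j+Y_j)].$$
Since $T/K\le\eta^2/2$, this rearranges to $\mathbb E[\lambda_jX_j]\le(1+O(\eta))(T/K)\,\mathbb E[\lambda_jY_j]$. Sum over $j$, and apply both parts of Lemma 5 summed over $v$. ∎

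### B. Almost Exact CTVM

**Theorem 3.** *Fix $a$ and $\eta>0$. Given a value oracle for $f$, a deterministic algorithm running in time polynomial in $n$ and $\ln(1/\epsilon)$ always returns $S$ with $f(S)\ge(1-\epsilon)Q$. Under random costs,*
$$\mathbb E\,c(S)\le\big((\gamma_a+\eta)\ln(1/\epsilon)+O_\eta(1)\big)\,\mathbb E[OPT].$$
*For Quota-CTVM, both guarantees hold with probability $1-\delta$ over a sample of hyperedges. The time is then polynomial in the network size, $\Gamma/Q$, $1/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* Run Ramp with $(1-\eta)T=\ln(1/(\epsilon\eta^2))$. By Markov's inequality, the event $B=\{R(S)>\epsilon Q\}$ has probability at most $\eta^2$. If it occurs, finish with greedy. By Lemma 2, and Lemma 1(b) with $L=\lceil1/\eta\rceil$, this adds expected cost at most
$$(1+\ln(1/\epsilon))\,\mathbb E[Z\mathbf 1_B]=O(\eta)(1+\ln(1/\epsilon))\,\mathbb EZ .$$
Apply Theorem 2 and rescale $\eta$.

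For Quota-CTVM, use the benefit sampling of [1]. Choose $v$ with probability $b(v)/\Gamma$, draw a live-edge graph, and let $H$ be the set of nodes that reach $v$. Then $\mathbb B(S)=\Gamma\Pr[H\cap S\ne\emptyset]$.

Take $O((\Gamma/\epsilon Q)^2(n+\ln(1/\delta)))$ samples. By Hoeffding's inequality, with probability $1-\delta$ the empirical benefit $\hat{\mathbb B}$ is within $\epsilon Q/3$ of $\mathbb B$ on all sets. This event is independent of the costs.

Apply the first part to $f=\min\{\hat{\mathbb B},(1-\epsilon/3)Q\}$ with accuracy $\epsilon/3$. Every set with $\mathbb B\ge Q$ attains the maximum of $f$, so the optimum does not increase. The output has benefit at least $(1-\epsilon/3)^2Q-\epsilon Q/3\ge(1-\epsilon)Q$. ∎

### C. Covering Every Hyperedge

**Theorem 4.** *Fix $a$ and $\eta>0$. Under random costs, a deterministic polynomial-time algorithm for $\Delta$-Cover has expected cost at most $\big((\gamma_a+\eta)\ln\Delta+O_\eta(1)\big)\,\mathbb E[LP]$.*

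*Proof.* For a hyperedge $H$, let
$$Z_H=\min_{v\in H}c_v,\qquad w_H=\Big(\sum_{v\in H}\bar c_v^{-1/a}\Big)^{-a}.$$
A union bound gives $\Pr[Z_H\le tw_H]\le t^{1/a}$, so $\mathbb EZ_H\ge w_H/2$. Independence gives $\Pr[Z_H>tw_H]\le e^{-t}$ for $t\ge1$.

Let $f$ be the coverage function with weights $w_H$. Since
$$\sum_HZ_H\le\sum_H\sum_{v\in H}c_vx_v\le\Delta\cdot LP,$$
we have $Q=\sum_Hw_H\le2\Delta\,\mathbb E[LP]$.

Put $t=2+\ln\Delta$, and run Ramp with $(1-\eta)T=1+\ln(t\Delta)$. Then add the cheapest node of each uncovered hyperedge. Because $Z_H\le tw_H+(Z_H-tw_H)^+$, the added nodes have expected cost at most
$$t\,\mathbb E\,R(S)+e^{-t}Q\le2Q/\Delta\le4\,\mathbb E[LP].$$
Apply Theorem 2, use $\ln t\le\eta\ln\Delta+O_\eta(1)$, and rescale $\eta$. ∎

## VII. Optimality of Ramp

In this section all list prices equal 1, and algorithms read the costs to polynomially many bits.

### A. A Hard Family of Hypergraphs

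A unique game consists of a bipartite graph with sides $B$ and $C$, and a permutation $\Pi_{uw}$ of $[L]$ for each edge $uw$. A labeling $\ell$ satisfies the edge if $\Pi_{uw}(\ell(u))=\ell(w)$. The value of the game is the largest fraction of edges that can be satisfied. The UGC [19] states that for every $\zeta>0$, there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We may assume that all vertices of $B$ have the same degree [20].

For $F:\mathbb F_q^L\to[0,1]$, let $\mathrm{Inf}_i^{\le k}(F)$ be the squared Fourier mass of $F$ on the characters that involve coordinate $i$ and at most $k$ coordinates in all. This quantity is convex in $F$, and its sum over $i$ is at most $k$. We use the following case of a theorem of Mossel.

**Lemma 6** ([17]; see [16])**.** *Let $\nu$ be a pairwise independent distribution on $\mathbb F_q^d$ with uniform marginals and full support. For every $\xi>0$, there are $k$ and $t>0$, independent of $L$, with the following property. Let $z_1,\dots,z_d$ be the rows of a $d\times L$ matrix with independent columns of law $\nu$. If $F:\mathbb F_q^L\to[0,1]$ has $\mathrm{Inf}_i^{\le k}(F)<t$ for all $i$, then $\big|\mathbb E\prod_jF(z_j)-(\mathbb EF)^d\big|\le\xi/2$.*

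**Lemma 7.** *Assume the UGC. Let $q$ be prime, $d=q+1$ and $\xi\in(0,1)$. Given a distribution on $V^d$ with uniform marginals, it is NP-hard to distinguish the following cases.*

- *Yes: some set of $n/q$ nodes meets a random tuple with probability at least $1-\xi$.*
- *No: every $I\subseteq V$ contains a random tuple with probability at least $(|I|/n)^d-\xi$.*

*Proof.* For independent uniform $\alpha,\alpha'\in\mathbb F_q$, consider the $d$ values $\alpha'$ and $\alpha+j\alpha'$, $j\in\mathbb F_q$. They are uniform and pairwise independent, and one of them is always zero. Let $\nu$ be their joint law, mixed with weight $\xi/2$ of the uniform distribution.

Let $V=B\times\mathbb F_q^L$. To draw a tuple, choose $w\in C$ in proportion to its degree, and choose independent neighbors $u_1,\dots,u_d$ of $w$. Draw $z_1,\dots,z_d$ as in Lemma 6. The $j$th entry of the tuple is $(u_j,z_j\circ\Pi_{u_jw})$, which is uniform on $V$.

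Suppose that $\ell$ satisfies a $1-\zeta$ fraction of the edges. The set $\{(u,z):z_{\ell(u)}=0\}$ has $n/q$ nodes. It misses the tuple with probability at most $d\zeta+\xi/2$, which is at most $\xi$ for small $\zeta$.

Suppose now that the value is at most $\zeta$, and let $I\subseteq V$. Put $F_w(z)=\mathbb E_u\mathbf 1_I(u,z\circ\Pi_{uw})$, where $u$ is a random neighbor of $w$. The tuple lies in $I$ with probability $\mathbb E_w\mathbb E\prod_jF_w(z_j)$.

Call $w$ *influential* if $\mathrm{Inf}_i^{\le k}(F_w)\ge t$ for some $i$, and give it such a label $i$. By convexity, for at least a $t/2$ fraction of its neighbors $u$, coordinate $\Pi_{uw}^{-1}(i)$ has low-degree influence at least $t/2$ on $\mathbf 1_I(u,\cdot)$. Each $u$ has at most $2k/t$ such coordinates. Label it with one of them at random, if there is one.

If $w$ were influential with probability more than $\xi/2$, this labeling would satisfy at least a $\xi t^2/(8k)$ fraction of the edges in expectation. That is impossible for small $\zeta$. So Lemma 6 and Jensen's inequality give
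$$\mathbb E_w\mathbb E\prod_jF_w(z_j)\ge\mathbb E_w(\mathbb EF_w)^d-\xi\ge(|I|/n)^d-\xi .\qquad∎$$

Disjoint copies preserve both cases, so we may assume that $n$ is large.

**Lemma 8.** *Let $\xi=e^{-\sigma d}/(1700q^2)$ and $\Delta_d=\lceil102\,d\,e^{\sigma d}\rceil$. From a distribution as in Lemma 7, one can sample in polynomial time an instance $\mathcal H$ of $\Delta_d$-Cover. For large $n$, the following holds with probability at least $0.98$.*

- *In the Yes case, $\mathcal H$ has a cover of size at most $n/(d-2)$.*
- *In the No case, every set of at most $y(\sigma)n$ nodes misses at least $3n$ hyperedges. These form at least an $e^{-\sigma d}/6$ fraction of $\mathcal H$.*

*Proof.* Draw $N=\lceil16ne^{\sigma d}\rceil\le17ne^{\sigma d}$ tuples and regard them as sets. Delete each tuple that contains a node of degree more than $\Delta_d$.

The degree of a node is binomial with mean at most $\Delta_d/6$. By the Chernoff bound, a given tuple is deleted with probability at most $d\,2^{-\Delta_d}$. The expected number of deletions is at most $n/100$. So with probability at least $0.99$, there are at most $n$ deletions.

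In the Yes case, with probability at least $0.99$, the given set misses at most $100\xi N\le n/q^2$ tuples. Add one node for each missed tuple. The resulting cover has size at most $n/q+n/q^2\le n/(d-2)$.

In the No case, a set $I$ of density at least $e^{-\sigma}$ contains at least $8n$ tuples in expectation. It contains fewer than $4n$ with probability at most $e^{-n}$. Take a union bound over all $I$, subtract the deletions, and pass to complements. ∎

### B. The Threshold

**Theorem 5.** *Assume the UGC and NP $\not\subseteq$ BPP. Fix $a\in(0,1]$ and $\eta\in(0,\gamma_a)$. Under random costs, no randomized polynomial-time algorithm has either of the following ratios:*

1. *$(\gamma_a-\eta)\ln\Delta$ for $\Delta$-Cover, where $\Delta$ is any sufficiently large constant;*
2. *$(\gamma_a-\eta)\ln(1/\epsilon)$ for Quota-CTVM, where $\epsilon$ is any sufficiently small constant. This holds even on two-layer IC networks with unit benefits.*

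*Proof.* 1) Choose the largest $d$ such that $d-1$ is prime and $\Delta_d\le\Delta$. By the prime number theorem, $\sigma d/\ln\Delta\to1$ as $\Delta\to\infty$. Sample $\mathcal H$ by Lemma 8, assume that its conclusion holds, and put
$$C^*=y(\sigma)^r\,n/r=\gamma_a\sigma n/r .$$

With probability $1-o(1)$ as $n\to\infty$, the cheapest $y(\sigma)n$ nodes cost $(1\pm o(1))C^*$. So in the No case, every cover costs at least $(1-o(1))C^*$.

In the Yes case, $\mathbb E[OPT]\le n/(r(d-2))$. For large $\Delta$, the assumed algorithm has expected cost at most $(1-\eta/2)C^*$. By Markov's inequality, it finds a cover of cost at most $(1-\eta/4)C^*$ with probability at least $\eta/4$. Running it on $O(1/\eta)$ independent cost vectors therefore distinguishes the two cases with bounded error.

2) Choose the largest $d$ such that $d-1$ is prime and $e^{-\sigma d}\ge7\epsilon$. Then $\sigma d/\ln(1/\epsilon)\to1$ as $\epsilon\to0$. For each $H\in\mathcal H$, add $n$ new target nodes, each with an edge of probability 1 from every node of $H$. Give all nodes benefit 1 and random costs, and set $Q=n|\mathcal H|$.

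In the Yes case, a cover meets the quota, so again $\mathbb E[OPT]\le n/(r(d-2))$.

In the No case, $Q\ge3n^2$. With probability $1-o(1)$, any fixed positive fraction of the targets costs $\Omega(Q)$. Hence a set of cost at most $(1-\eta/4)C^*$ contains $o(Q)$ targets and at most $y(\sigma)n$ original nodes. Its benefit is at most
$$\big(1-e^{-\sigma d}/6+o(1)\big)Q<(1-\epsilon)Q .$$
Benefits in this network can be computed exactly, so the same test distinguishes the cases. ∎

**Theorem 6.** *Fix $a\in(0,1]$. Under random costs, the supremum of $\mathbb E[OPT]/\mathbb E[LP]$ over instances of $\Delta$-Cover is $(\gamma_a\pm o(1))\ln\Delta$ as $\Delta\to\infty$.*

*Proof.* The upper bound follows from Theorem 4. For the lower bound, choose $d$ as in part 1 of Theorem 5. For large $n$, the uniform distribution on tuples of $d$ distinct nodes satisfies the No condition. Lemma 8 then gives an instance with $\mathbb E[OPT]\ge(1-o(1))\gamma_a\sigma n/r$. The vector with all entries $1/d$ is feasible, so $\mathbb E[LP]\le n/(rd)$. ∎

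## VIII. Conclusion

With uniform random costs, the expected price of an almost exact solution in polynomial time is about $0.4073\ln(1/\epsilon)$ times the expected optimum. Greedy achieves the constant $1/2$ and no better. Ramp approaches the smaller constant, which is optimal under the UGC and NP $\not\subseteq$ BPP, and which also governs set cover.

Our guarantees concern expected cost, and they do not impose a budget on each draw of the costs. The hardness is proved for constant $\epsilon$ and $\Delta$. We leave open whether it holds without the UGC, or with $\Delta$ replaced by the total number of hyperedges. The case $a>1$ is also open: there $D$ is negative near zero, and the proof of Lemma 4 no longer applies.
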